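# Same Theorem, One Inequality: A Short Proof of Feature Collapse in Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders decompose the image and text embeddings of vision–language models into feature directions. However, an autoencoder may have fewer latent coordinates than there are directions to recover. For this regime, Lee, Kwon, Min, and Sohn showed that, under a sign condition, the top eigenvectors of an optimal partition of the features minimize the reconstruction loss to leading order. They also showed that the loss stays positive when no two features are collinear. Their proof expands the loss in the sparsity level and studies the leading coefficient through traces and ranks. In this paper, we prove the full theorem without the expansion and without the trace and rank argument. We use one inequality: a nonnegative average is at least the contribution of the samples with a single active concept. Applied to the error, it bounds every autoencoder's loss from below. Applied to the reconstructed energy, it bounds the proposed optimum's loss from above. Positivity follows by pigeonhole. The resulting bounds hold at every sparsity level and against all weight matrices, normalized or not.

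## 1 Introduction

Vision–language models place images and text in a common embedding space. Sparse autoencoders (SAEs) are used to split these embeddings into interpretable features [2, 3]. Lee et al. [1] observed that one concept can point in different directions in the two modalities, so a shared SAE may have $2n$ directions to represent for $n$ concepts.

Their main theorem [1, Theorem 1] describes a Top-1 SAE with $m<2n$ latent coordinates. The features are partitioned into $m$ groups, and each group *collapses* onto the top eigenvector of its second-moment matrix. The proof in [1], which is the only one we know of, has three stages. It expands the loss asymptotically, optimizes the leading coefficient with Rayleigh quotients, and shows that this coefficient is positive by comparing eigenvalues with traces and analyzing the equality case through ranks.

In this paper, we ask whether the first and third stages are needed. An expansion requires control of the nonlinear error on samples where several concepts are active. A lower bound does not, because those samples can be discarded. We observe that lower bounds suffice for the whole theorem. For the proposed optimum, error and reconstructed energy add up to the input energy, so a lower bound on the reconstructed energy is an upper bound on the error. What remains is the input energy, a second moment that does not involve the SAE.

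The paper makes three contributions.

- In Section 4, we obtain both sides of the optimality claim from one inequality, with no expansion of the loss.
- In the same section, we obtain positivity from the fact that $m$ lines cannot contain $2n$ pairwise noncollinear vectors. Appendix B gives the complete proof of both claims.
- In Appendix C, we show that the error term has the best possible order, and that the argument also covers the companion statements in [1].

## 2 Related Work

**Sparse autoencoders under extreme sparsity.** Sorting the loss by the number of active features goes back to Elhage et al. [4], and Cui et al. [5] use the extreme-sparsity limit to identify optimal wide SAEs. Tang et al. [6, Theorem 3.1] bound the remainder of the single-feature approximation by $n^2C(1-s)^2$, where $s$ is the sparsity parameter and $C$ is the supremum of the squared error, assumed finite. Lee et al. [1] use such an approximation for narrow multimodal SAEs. We take the focus on single-concept samples from this line of work, but use these samples only for lower bounds.

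**Clustering by lines.** Assigning each vector to its nearest line and fitting each line by a top eigenvector is a classical idea. It appears in diametrical clustering [7], in $k$-means for oriented lines [8], and in the one-atom case of K-SVD [9]. The corresponding Rayleigh-quotient step is the middle stage of the proof in [1]. We keep this step, prove it in place, and claim no novelty for it.

**Geometry of sparse reconstruction.** Top-$K$ activations [10] can be viewed as projections [11], and the Pythagorean identity for the Top-1 error is already used in [1]. Dalili and Mahdavi [12] use distances to spans of decoder columns to bound the width needed for multi-dimensional features. Our pigeonhole step is an elementary instance of this covering viewpoint.

## 3 Preliminaries

We recall the model of [1] and fix notation.

**Embeddings as sparse combinations of features.** Write $[n]:=\{1,\dots,n\}$ and $[a]_+:=\max\{a,0\}$. Concept $i\in[n]$ has a unit image direction $\phi_i\in\mathbb R^d$ and a unit text direction $\psi_i\in\mathbb R^d$. An image–text pair is
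$$
x=\sum_{i\in[n]}z_i\phi_i,\qquad y=\sum_{i\in[n]}z_i\psi_i ,
$$
where the $z_i\ge0$ are independent and $\Pr(z_i=0)=s\in(0,1)$. As in [1], the moments $\mu_i:=\mathbb E[z_i^2\mid z_i\ne0]$ are finite positive constants. We set
$$
q:=1-s,\qquad p:=q\,s^{n-1}.
$$
Thus $p$ is the probability that a given concept is the only active one.

**Top-1 sparse autoencoder.** An SAE with weights $W=[w_1\cdots w_m]\in\mathbb R^{d\times m}$ reconstructs $v\in\mathbb R^d$ as $W\sigma(W^\top v)$. The Top-1 operator $\sigma$ keeps one largest entry if that entry is positive, and sets everything else to zero. The loss, written $\mathcal L_{\rm rec}(W;\Phi)+\mathcal L_{\rm rec}(W;\Psi)$ in [1], is
$$
\mathcal L(W):=\mathbb E\|x-W\sigma(W^\top x)\|^2+\mathbb E\|y-W\sigma(W^\top y)\|^2 .
$$
The proofs in [1] assume that the nonzero columns of $W$ have unit norm. We allow every $W$.

**Weighted features and partitions.** For $i\in[n]$, let $v_i:=\sqrt{\mu_i}\,\phi_i$ and $v_{n+i}:=\sqrt{\mu_i}\,\psi_i$. The matrices of [1] are then $M_i=v_iv_i^\top$ for $i\in[2n]$. Define
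$$
S:=\sum_{i\in[2n]}\|v_i\|^2=2\sum_{i\in[n]}\mu_i,
\qquad
\Lambda:=\max_{(B_1,\dots,B_m)}\ \sum_{j\in[m]}\lambda_{\max}\Big(\sum_{i\in B_j}M_i\Big),
$$
where the maximum is over partitions of $[2n]$. As in the proof in [1], parts may be empty. Forbidding empty parts gives the same $\Lambda$ (Appendix C).

## 4 Analysis of Sparse Autoencoders under Limited Capacity

Lemma 1 is the inequality on which the argument rests. Theorem 1 is the theorem of Lee et al., stated with the explicit bounds that the argument produces. Appendix B contains both proofs.

**Why single-concept samples suffice.** For a function $f$ on $\mathbb R^d$, write $\langle f\rangle:=\mathbb Ef(x)+\mathbb Ef(y)$.

> **Lemma 1.** Let $f:\mathbb R^d\to[0,\infty)$ be continuous, with $f(tv)=t^2f(v)$ for all $t\ge0$. Then $\langle f\rangle\ge p\sum_{i\in[2n]}f(v_i)$.

Lemma 1 passes from the random embeddings to the $2n$ fixed vectors $v_i$. It holds for every $s$ and has no remainder term.

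**Why top eigenvectors are optimal.** Two applications of Lemma 1 give the main result.

> **Theorem 1.** Let $m<2n$, and let the partition $(A_1,\dots,A_m)$ attain $\Lambda$. Suppose that each $\sum_{i\in A_j}M_i$ has a unit top eigenvector $\hat w_j$ with $\hat w_j^\top v_i\ge0$ for all $i\in A_j$. Put $\hat W:=[\hat w_1\cdots\hat w_m]$. Then, for every $s\in(0,1)$ and every $W\in\mathbb R^{d\times m}$:
>
> (i) $\mathcal L(W)\ge p(S-\Lambda)$ and $\mathcal L(\hat W)\le p(S-\Lambda)+2(n-1)Sq^2$.
>
> (ii) If no two of the $2n$ feature directions are collinear, then $\mathcal L(W)>0$.

Theorem 1 has the same hypotheses as [1, Theorem 1] and contains both of its conclusions. Part (i) gives
$$
0\le\mathcal L(\hat W)-\inf_W\mathcal L(W)\le2(n-1)S\,(1-s)^2=o(1-s),
$$
so $\hat W$ minimizes the loss to leading order as $s\to1$. Part (ii) with $W=\hat W$ is the positivity claim, without the restriction that $s$ be close to $1$.

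For the lower bound in (i), we apply Lemma 1 to the squared distance from the $m$ lines through the columns of $W$. For the upper bound, we apply it to the energy reconstructed by $\hat W$. The sign condition enters only in the second application.

**Why limited capacity forces a positive loss.** Every Top-1 reconstruction lies on one of $m$ lines through the origin. If the $2n$ features are pairwise noncollinear, one of them lies on none of these lines. That feature is reconstructed incorrectly whenever its concept is the only active one. This reasoning needs no eigenvalues and no limit in $s$.

## 5 Conclusion

We gave a short proof of the limited-capacity theorem of Lee et al. It shares the Rayleigh-quotient step and the Pythagorean identity with their proof. It replaces the expansion of the loss by a one-sided inequality and a second-moment bound, and replaces the trace and rank analysis by pigeonhole. The simpler argument also yields bounds that are explicit and uniform over all weight matrices.

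## References

[1] C. Lee, J. Kwon, K. Min, and J. Sohn. Same concept, different directions: Cross-modal feature heterogeneity in sparse autoencoders. arXiv:2606.29888, 2026.

[2] C. Kaushik, D. Barch, and A. Fanelli. Decomposing multimodal embedding spaces with group-sparse autoencoders. arXiv:2601.20028, 2026.

[3] G. Dhimoïla, T. Fel, V. Boutin, and A. Picard. Cross-modal redundancy and the geometry of vision-language embeddings. arXiv:2602.06218, 2026.

[4] N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

[5] J. Cui, Q. Zhang, Y. Wang, and Y. Wang. On the limits of sparse autoencoders: A theoretical framework and reweighted remedy. *ICLR*, 2026. arXiv:2506.15963.

[6] Y. Tang et al. A unified theory of sparse dictionary learning in mechanistic interpretability: Piecewise biconvexity and spurious minima. arXiv:2512.05534, 2025.

[7] I. S. Dhillon, E. M. Marcotte, and U. Roshan. Diametrical clustering for identifying anti-correlated gene clusters. *Bioinformatics*, 19(13), 2003.

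[8] P. D. O'Grady and B. A. Pearlmutter. Hard-LOST: Modified $k$-means for oriented lines. *Irish Signals and Systems Conference*, 2004.

[9] M. Aharon, M. Elad, and A. Bruckstein. K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation. *IEEE Transactions on Signal Processing*, 54(11), 2006.

[10] A. Makhzani and B. Frey. $k$-sparse autoencoders. arXiv:1312.5663, 2013.

[11] S. S. R. Hindupur, E. S. Lubana, T. Fel, and D. Ba. Projecting assumptions: The duality between sparse autoencoders and concept geometry. arXiv:2503.01822, 2025.

[12] S. A. Dalili and M. Mahdavi. Subspace-aware sparse autoencoders for effective mechanistic interpretability. arXiv:2606.06333, 2026.

## Appendix A: Limitations and Future Work

Like [1], we treat Top-1 activations without biases and keep the sign condition. The upper bound in Theorem 1(i) can fail without that condition: for $n=m=1$ and $\psi_1=-\phi_1$, we have $S=\Lambda$ but $\mathcal L([\pm\phi_1])=q\mu_1>0$. The bounds are informative when $n(1-s)$ is small. Describing the optimum when many concepts are active at once remains a separate problem.

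## Appendix B: Proofs of Theoretical Results

**Lemma 1 (restated).** *If $f\ge0$ is continuous and $f(tv)=t^2f(v)$ for $t\ge0$, then $\langle f\rangle\ge p\sum_{i\in[2n]}f(v_i)$.*

*Proof.* On the event that $z_i$ is the only nonzero coordinate, $f(x)+f(y)=z_i^2\big(f(\phi_i)+f(\psi_i)\big)$. By independence, this event contributes
$$
p\mu_i\big(f(\phi_i)+f(\psi_i)\big)=p\big(f(v_i)+f(v_{n+i})\big)
$$
to $\langle f\rangle$. These $n$ events are disjoint, and $f\ge0$ on all other outcomes. ∎

**Theorem 1 (restated).** *Under the hypotheses in Section 4, for all $s\in(0,1)$ and all $W$: (i) $\mathcal L(W)\ge p(S-\Lambda)$ and $\mathcal L(\hat W)\le p(S-\Lambda)+2(n-1)Sq^2$; (ii) $\mathcal L(W)>0$ if no two feature directions are collinear.*

*Proof.* **The error of any $W$.** Choose unit vectors $u_j$ with $w_j\in\mathbb Ru_j$, and let
$$
D(v):=\|v\|^2-\max_j\,(u_j^\top v)^2
$$
be the squared distance from $v$ to the union of the lines $\mathbb Ru_j$. Every reconstruction lies in this union, so Lemma 1 gives
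$$
\mathcal L(W)\ \ge\ \langle D\rangle\ \ge\ p\sum_{i\in[2n]}D(v_i).\tag{1}
$$
If the $v_i$ are pairwise noncollinear, each of the $m<2n$ lines contains at most one of them. Hence some $D(v_i)$ is positive, which proves (ii).

In general, form a partition by placing each $i$ in a part $B_j$ whose index $j$ maximizes $(u_j^\top v_i)^2$. Since $u^\top Mu\le\lambda_{\max}(M)$ for unit $u$ and symmetric $M$,
$$
\sum_{i\in[2n]}D(v_i)=S-\sum_{j\in[m]}u_j^\top\Big(\sum_{i\in B_j}M_i\Big)u_j\ \ge\ S-\Lambda .
$$
With (1), this is the lower bound in (i).

**The energy reconstructed by $\hat W$.** Let $G(v):=\max_j[\hat w_j^\top v]_+^2$. The matrix $\hat W$ reconstructs $v$ as $[\hat w_j^\top v]_+\hat w_j$ for an index $j$ maximizing $\hat w_j^\top v$. By Pythagoras, its squared error is $\|v\|^2-G(v)$. Writing $T:=\mathbb E\|x\|^2+\mathbb E\|y\|^2$, Lemma 1 and then the sign condition give
$$
T-\mathcal L(\hat W)=\langle G\rangle\ \ge\ p\sum_{i\in[2n]}G(v_i)\ \ge\ p\sum_{j\in[m]}\sum_{i\in A_j}(\hat w_j^\top v_i)^2=p\Lambda.\tag{2}
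$$

**The input energy.** We have $\mathbb Ez_i^2=q\mu_i$. For $i\ne k$, independence and Cauchy–Schwarz give $\mathbb E[z_iz_k]\le q^2\sqrt{\mu_i\mu_k}\le q^2(\mu_i+\mu_k)/2$. Since $\|x\|,\|y\|\le\sum_iz_i$,
$$
T\ \le\ 2\,\mathbb E\Big(\sum_{i\in[n]}z_i\Big)^2\ \le\ qS+(n-1)Sq^2\ \le\ pS+2(n-1)Sq^2,\tag{3}
$$
where the last step uses $q-p=q(1-s^{n-1})\le(n-1)q^2$. Subtracting (2) from (3) gives the upper bound in (i). ∎

## Appendix C: Additional Discussion

Nothing in this appendix is needed for the proof above.

**The order of the error term is optimal.** Take $n=d=2$, $m=3$, $\phi_i=\psi_i=e_i$, and $z_i\in\{0,1\}$. The partition $(\{1\},\{3\},\{2,4\})$ attains $\Lambda=S=4$ and gives $\hat W=[e_1\ e_1\ e_2]$. This SAE errs only on the input $e_1+e_2$, so $\mathcal L(\hat W)=2q^2$. The matrix $[e_1\ \ e_2\ \ (e_1+e_2)/\sqrt2]$ has zero loss. The optimality gap is therefore exactly $2(1-s)^2$.

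**The leading coefficient is positive for noncollinear features.** Taking $u_j=\hat w_j$ in the pigeonhole step gives
$$
0<\sum_{i\in[2n]}D(v_i)\le S-\sum_{j\in[m]}\sum_{i\in A_j}(\hat w_j^\top v_i)^2=S-\Lambda .
$$
In this case, Theorem 1(i) also yields $\mathcal L(\hat W)/\inf_W\mathcal L(W)=1+O(1-s)$.

**Sufficient capacity.** Suppose $m\ge2n$, and let the columns of $\hat W$ be the $2n$ feature directions padded with zeros, in any order. The squared error is still $\|v\|^2-G(v)$, and now $G(v_i)=\|v_i\|^2$. Lemma 1 and (3) give $\mathcal L(\hat W)\le T-pS\le2(n-1)Sq^2$. This recovers [1, Corollary 1].

**Concepts absent from one modality.** A remark in [1] allows some $\phi_i$ or $\psi_i$ to be zero. With $S=\sum_i\|v_i\|^2$, the bound on $T$ in (3) then follows in the same way from $\|x\|\le\sum_iz_i\|\phi_i\|$ and $\|y\|\le\sum_iz_i\|\psi_i\|$. The rest of the proof of (i) is unchanged. Part (ii) holds whenever more than $m$ of the nonzero directions are pairwise noncollinear.

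**Empty parts.** If a partition of $[2n]$ into $m<2n$ parts has an empty part, move into it one index from a part with at least two elements. The objective does not decrease, because $\lambda_{\max}(M+M')\le\lambda_{\max}(M)+\lambda_{\max}(M')$ for symmetric matrices. Repeating this step shows that $\Lambda$ is attained by a partition with no empty parts.
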